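# REGULARITY OF THE LIMITING LIKELIHOOD FOR NOISY ISING FIELDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies the limiting log-likelihood of a noisy ferromagnetic Ising field on $\mathbf Z^2$, as a function of the external field and away from the coexistence line. The true field is assumed to be strongly biased, and the noise satisfies explicit bounds. For forgotten and for flipped data, the likelihood belongs to every Gevrey class of order larger than 2. When the fitted temperature is below the critical one, this order is sharp for almost every true parameter (noise level included), at a point where the Ising model has no phase transition. For forgotten data at low fitted temperature, and almost every true parameter, there is an interval on which the likelihood is nowhere analytic. For Gaussian noise it is quasi-analytic. Proofs are given in the appendix.

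Math. Reviews Classification: Primary: 62M40. Secondary: 82B44, 60G60.

Keywords: Gibbs field; noisy data; likelihood; Gevrey class; Griffiths singularity; random field Ising model.

## 1. Introduction

Younes [1] obtains consistency of maximum likelihood for imperfectly observed Gibbs fields by showing that the normalized log-likelihood has a limit. This limit is continuous in the parameter and maximal at the true value (see also Comets–Gidas [2]). He tests his estimation algorithm on an Ising field with three kinds of noise. We ask how smooth the limit is for these three noises, and in particular whether noise can create a singularity where the field has none.

For hidden Markov chains with positive transitions, the answer is known. Han–Marcus [3] prove that the entropy rate is analytic. Tadić [4] proves the same for the limiting likelihood, and deduces convergence of a stochastic gradient algorithm. We shall see that the situation in the plane is different.

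We use the model of [1] with equal horizontal and vertical interactions. Spins take the values 0 and 1, and the energy is
$$\alpha\sum_s x_s+\beta\sum_{s\sim s'}x_sx_{s'},\qquad \beta<0 .$$
Boundary conditions do not affect the limit ([1], A.3.1), so we put 1 outside the square $D$. Let $S\subset D$ be the set of zeros of $x$, let $\partial S$ be the set of edges leaving $S$, and put $J=-\beta/2$. The probability of $x$ is $W(S)/Z_D$, where
$$W(S)=\exp\{(\alpha+2\beta)|S|-J|\partial S|\}.\tag{1}$$
Two phases coexist when $\alpha+2\beta=0$ and $\beta<\beta_c=-2\log(1+\sqrt2)$.

Given the data, the hidden field is an Ising field with a random external field. Phase transitions of such conditional fields, for rare data, are a known cause of non-Gibbsian behaviour (van Enter–Fernández–Sokal [5]). Our question is whether they remain visible after averaging over the data.

This is the problem of Griffiths singularities. Griffiths [6] found such a singularity for diluted ferromagnets in zero field, and Sütő [7] studied its strength. Their arguments need the zeros of all partition functions to lie on the Lee–Yang circle, which is false here. Von Dreifus–Klein–Perez [8] prove infinite differentiability for a large class of disordered systems, but not the presence of a singularity. Giacomin–Greenblatt [9] obtain one in a reduced model for random pinning. We know of no earlier proof for an Ising model with finite random fields, which is the case of flipped data.

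## 2. The limiting likelihood

### 2.1 Fully observed data

We keep $\beta$ fixed and vary $\alpha$. Without noise, the limiting log-likelihood is an affine function minus the pressure $P(\alpha)=\lim|D|^{-1}\log Z_D$. The pressure is analytic, even jointly in $(\alpha,\beta)$, when $\alpha+2\beta\ne0$ (see Ott [10]).

### 2.2 Imperfect observations

The observations $Y_s$ are independent given $X$. Let $w(y_s)$ be the likelihood ratio of $X_s=0$ against $X_s=1$. The three noises of [1] are the following.

- Forgotten data: each 1 is replaced by 0 with probability $p\in(0,1)$. Then $w(0)=1/p$ and $w(1)=0$.
- Flipped data: each value is flipped with probability $p\in(0,\frac12)$. Then $w(1)=1/w(0)=p/(1-p)$.
- Gaussian additive noise of variance $\sigma^2$. Then $w(y)=\exp\{(1-2y)/2\sigma^2\}$.

Up to a factor that does not depend on $(\alpha,\beta)$, the likelihood of $y$ is $Z_D^y/Z_D$, where
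$$Z_D^y=\sum_{S\subset D}W(S)\prod_{s\in S}w(y_s).$$
The data have true parameter $\theta_*=(\alpha_*,\beta_*,p_*)$, with $\sigma_*>0$ in place of $p_*$ in the Gaussian case. Up to an additive constant, the limiting log-likelihood is
$$\ell(\alpha)=\Phi(\alpha)-P(\alpha),\qquad \Phi(\alpha)=\lim|D|^{-1}E_*\log Z_D^Y .$$
Thus any singularity due to the noise lies in $\Phi$.

By monotonicity in $D$, the conditional laws given $y$ converge to a Markov field $\pi^y$. Differentiating $\log Z_D^y$ and passing to the limit gives
$$\Phi(\alpha_2)-\Phi(\alpha_1)=\int_{\alpha_1}^{\alpha_2}E_*f(\alpha,Y)\,d\alpha,\qquad f(\alpha,y)=\pi^y(X_0=0).\tag{2}$$

## 3. Noisy data

### 3.1 Generalities

We always assume
$$\alpha_*\le-4,\qquad\beta_*\le0,\qquad0<p_*\le0.45,\tag{3}$$
the last condition being omitted for Gaussian noise. The true Gibbs field is then unique.

The variable $\alpha$ ranges over an open interval $\mathcal I$, defined as follows.

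- For forgotten data, $\mathcal I=\mathbf R$.
- For flipped data, $\alpha\in\mathcal I$ means $e^\alpha p/(1-p)<1/40$.
- For Gaussian noise, $\alpha\in\mathcal I$ means $\sigma^2(\alpha+\log40)<\frac12-\frac17\sigma_*$.

A function $g$ is *Gevrey of order $q$* if, locally, $|g^{(k)}|\le C^{k+1}(k!)^q$ for all $k$. Order 1 means analytic.

### 3.2 Forgotten and flipped data

We first explain informally what to expect. Put
$$\alpha_0=-2\beta-\log w(0),\qquad u=\alpha-\alpha_0 .$$
Since $\alpha_0+2\beta<0$, the pressure is analytic at $\alpha_0$. However, inside a square of observed zeros, the conditional field is at phase coexistence when $u=0$.

A square of side $L$ has probability about $e^{-cL^2}$, and it changes phase within a range of $u$ of length $L^{-2}$. It should therefore contribute $k!\,L^{2k}e^{-cL^2}$ to the $k$-th derivative. For the best $L$, this is $(k!)^2$ up to exponential factors. The difficulty is that other shapes give contributions of both signs. For flipped data, moreover, all regions of the picture interact.

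**Theorem 1.** *Consider forgotten or flipped data, and fix $\beta<0$ and $p$.*

*(i) For every $\theta_*$ satisfying (3), $\Phi$ is Gevrey of every order $q>2$ on $\mathcal I$.*

*(ii) Assume $\beta<\beta_c$ and $\alpha_0\in\mathcal I$. For Lebesgue almost every $\theta_*$ satisfying (3), there is no neighborhood of $\alpha_0$ on which $\Phi$, or $\ell$, is Gevrey of some order $q<2$.*

For flipped data, $\alpha_0\in\mathcal I$ means $p/(1-p)<e^\beta/\sqrt{40}$. The null set in (ii) may depend on $(\beta,p)$. Taking rational values of these shows that, for almost every $\theta_*$, the likelihood as a function of $(\alpha,\beta,p)$ is singular at all points $\alpha=\alpha_0$ that satisfy the hypotheses of (ii).

For forgotten data, $p$ only translates $\Phi$. The null set then does not depend on $p$, and one may take $p=p_*$. In this case the singularities also fill an interval.

**Theorem 2.** *Consider forgotten data. There are constants $c>0$ and $\beta_0<0$ with the following property. For each $\beta\le\beta_0$ and almost every $\theta_*$ satisfying (3), $\Phi$ is analytic at no point of $[\alpha_0,\alpha_0+c|\beta|]$.*

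Using rational $\beta$ again, and $p=p_*$, we obtain an open region of the $(\alpha,\beta)$ plane where the likelihood is nowhere analytic. For small $p_*$, this region contains an open set of pairs $(\alpha_*,\beta_*)$ satisfying (3). The likelihood can thus fail to be analytic at its maximum.

### 3.3 Gaussian noise

Here a change of $\alpha$ amounts to a translation of the data, and the noise has a smoothing effect.

**Theorem 3.** *For Gaussian noise, every $\beta<0$ and every $\theta_*$ satisfying (3), one has, locally on $\mathcal I$,*
$$|\Phi^{(k)}|\le k!\,\big(C\sqrt{\log k}\big)^k\qquad(k\ge2).$$
*In particular, $\Phi$ is quasi-analytic (by the Denjoy–Carleman criterion) and Gevrey of every order $q>1$.*

### 3.4 Summary

Under these hypotheses, the critical Gevrey order is 2 for the two discrete noises and 1 for Gaussian noise. We do not know whether the exceptional sets are empty. In particular, Theorem 1(ii) does not cover the case $\beta_*=0$, nor flipped data under the constraint $p=p_*$. The true parameters used in the simulations of [1] lie outside (3).

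## Appendix: Proofs

### A.1 Introduction

The letters $c,C$ denote positive constants whose values may change. We use the FKG inequality, and monotonicity in fields and boundary conditions, without comment. We also need five known results.

**Result 1** (van den Berg–Maes [11]). *Consider a nearest-neighbor Markov field on a finite set. Open its sites independently, each with probability at least the largest total variation distance between two of its one-site conditional laws. Under two boundary conditions, the distance between the laws on a subset $A$ is at most the probability that an open path joins $A$ to a neighbor of a boundary site where they differ.*

**Result 2** (see [12]). *In site percolation on $\mathbf Z^2$ with density less than $1/2$, the size of the cluster of the origin has an exponential tail.*

**Result 3** (two-constants theorem [18]). *Let $g$ be holomorphic, with $|g|\le1$, on a polydisc of radius $\varepsilon$ centered at $x\in\mathbf R^d$. Suppose $|g|\le\delta\le1$ on a subset of $x+[-\varepsilon/2,\varepsilon/2]^d$ of relative measure at least $m>0$. Then $|g|\le\delta^\kappa$ on the concentric polydisc of radius $\varepsilon/2$, where $\kappa>0$ depends only on $m$ and $d$.*

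The case $d>1$ follows from the case $d=1$ by Fubini's theorem, one variable at a time.

**Result 4** (Ioffe [13]). *Let $\beta<\beta_c$ and $\alpha+2\beta=0$. Let $d_0<1/2$ be the density of zeros in the phase selected by the boundary condition 1. There is $c>0$ such that, for each small $\delta>0$ and all large $L$, the proportion of zeros in a square of side $L$ with this boundary condition exceeds $d_0+\delta$ with probability at most $\exp(-c\sqrt\delta L)$.*

**Result 5** (Turán's second theorem; [19], Chapter 5). *Given complex numbers $\zeta_1,\dots,\zeta_m$ and an integer $K\ge0$, there is an integer $k\in[K+1,K+m]$ such that*
$$\Big|\sum_j\zeta_j^k\Big|\ge\Big(\frac{m}{8e(K+m)}\Big)^m\max_j|\zeta_j|^k .$$

For a compact box $T\subset\mathbf R^d$, we write $T(\varepsilon)$ for the union of the polydiscs of radius $\varepsilon$ centered in $T$.

**Lemma 1.** *Let $\varepsilon_N$ be small and nonincreasing. Let $g_N$ be holomorphic on $T(2\varepsilon_N)$, with $|g_N-g|\le Ce^{-cN}$ on $T$. There is $c'>0$, depending only on $c$ and $d$, such that if $|g_N|\le Ce^{c'N}$ on $T(2\varepsilon_N)$, then*
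$$|g_N-g_{N-1}|\le C'e^{-c'N}\quad\text{on }T(\varepsilon_N).$$
*In that case $g_N$ is bounded on $T(\varepsilon_N)$, uniformly in $N$. The derivatives of order $k$ of $g$ are at most $C''k!\sum_N\varepsilon_N^{-k}e^{-c'N}$.*

*Proof.* Apply Result 3, with $m=2^{-d}$, to $g_N-g_{N-1}$ divided by its upper bound, and take $c'=\kappa c/2$. Then sum over $N$ and use Cauchy's inequalities. ∎

### A.2 Statement of the main estimate

For the discrete noises, let $O=\{s:y_s=0\}$. For Gaussian noise, let $O=\{s:e^\alpha w(y_s)\ge1/40\}$. For $\alpha\in\mathcal I$, our hypotheses imply two facts.

(a) At a site outside $O$, the $\pi^y$-probability of a zero, given all other spins, is at most $1/40$.

(b) The set $O$ is stochastically dominated by a Bernoulli set of density $0.47$.

For (a), the conditional odds of a zero are at most $e^\alpha w(y_s)$. For (b), the probability that $s\in O$, given the spins and the noise elsewhere, is at most $e^{-4}+0.45$.

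By Results 1 and 2, a square of about $N^2$ observations determines $f$ up to $e^{-N}$. We need to manage with far fewer.

**Proposition 1.** *For large $N$, there is a randomized procedure that reads at most $V\le CN\log N$ coordinates of $y$, one at a time and within distance $V$ of the origin, and returns 0 or 1. Under (a), its mean output $f_N(\alpha,y)$ satisfies*
$$E|f_N(\alpha,Y)-f(\alpha,Y)|\le e^{-N}$$
*for every law of $Y$ satisfying (b). The constants are absolute. Moreover, $|f_N-f|\le e^{-N}$ whenever $|O|\le n$ and $N\ge N_0(n)$.*

### A.3 Proof of Proposition 1

#### A.3.1 First step

Let $A$ be a large constant, and put
$$r=\lceil A\log N\rceil,\qquad m=\lceil AN/r\rceil,\qquad V=162(m+1)r^2 .$$
Distances are in the maximum norm, and $\Lambda_r(s)$ is the square of radius $r$ around $s$.

Given $O$, open all its sites, and open the other sites independently with probability $1/40$. Let $\vartheta_s(O)$ be the probability that an open path goes from $s$ to distance $r$. This is an increasing function of $O\cap\Lambda_r(s)$. Since $0.47+0.53/40<1/2$, Result 2 bounds its mean under the Bernoulli law of (b) by $\eta^2$, where $\eta=e^{-cr}$. Call $s$ *bad* if $\vartheta_s(O)>\eta$, and *good* otherwise. A site is bad with probability at most $\eta$.

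For good $s$, put $B(s)=\Lambda_r(s)$. For bad $s$, let $B(s)$ be the component containing $s$ of the union of the squares $\Lambda_{r+1}(s')$, over all bad $s'$. In this second case, every site of the outer boundary of $B(s)$ is good.

A path from $s$ to a neighbor of that outer boundary must visit a good site of $B(s)$, and travel distance $r$ from the first such site. Result 1 therefore gives the following bound. Whatever admissible values are assigned to a finite set of other sites, changing the remaining spins on the outer boundary of $B(s)$ changes the conditional law of $X_s$ by at most
$$|B(s)|\,\eta.\tag{4}$$

Divide the plane into blocks of side $r$. Let $\mathcal E$ be the event that some connected set of $j\ge162(m+1)$ blocks, containing the origin, has at least $j/162$ blocks with a bad site. This event is increasing. Under the Bernoulli law, blocks with congruent indices modulo 3 contain bad sites independently. Counting connected sets and their subsets, we obtain, for $A$ large,
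$$\Pr(\mathcal E)\le\sum_{j\ge162(m+1)}C^j(r^2\eta)^{j/1458}\le\tfrac12e^{-N}.\tag{5}$$
Outside $\mathcal E$ we have $|B(0)|\le V$. Indeed, if the origin is bad, every site of $B(0)$ is within distance $r+1$ of a bad site of $B(0)$.

#### A.3.2 Second step

We use the recursive sampler of Anand–Jerrum [15], with the regions $B(s)$ in place of their balls. A *call* draws $X_s$ given a finite assignment $\xi$, as follows.

1. Read $y$ on $\Lambda_r(s)$. If $s$ is bad, determine $B(s)$ by reading $\Lambda_{3r+3}(s')$ around each bad site $s'$ found in it. Read in an order that keeps the set of read sites connected.
2. Put $\mu_i=\min_\omega\pi^y(X_s=i\mid\xi,\omega)$, where $\omega$ runs over the admissible values of the unassigned spins on the outer boundary of $B(s)$. Return $i$ with probability $\mu_i$.
3. With the remaining probability, the call *branches*. Draw $\omega$ site by site by recursive calls, adding each result to the assignment. Return $i$ with probability proportional to $\pi^y(X_s=i\mid\xi,\omega)-\mu_i$, and discard $\omega$.

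By the Markov property, all these probabilities depend only on coordinates that have been read. We start at the origin with no assignment, and output the indicator of a zero. We abort, with output 0, at the $(m+1)$-th branching, or when a $(V+1)$-th site is needed.

Suppose that, instead of aborting, we answered all later calls by exact samples, as well as a call interrupted while reading. Every call would then have the correct law given the past. This follows by induction on the number of branchings still allowed, since
$$\mu_i+\sum_\omega\pi^y(\omega\mid\xi)\big[\pi^y(X_s=i\mid\xi,\omega)-\mu_i\big]=\pi^y(X_s=i\mid\xi).$$
Hence $|f_N-f|$ is at most the probability of aborting.

#### A.3.3 Conclusion

There are at most $1+4mV$ calls. By (4), each branches with conditional probability at most $V\eta$. For $A$ large, the probability of $m+1$ branchings is therefore at most $(4eV^2\eta)^{m+1}\le\frac12e^{-N}$.

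Suppose that $V$ sites have been read, with at most $m$ branchings. Each read site is within distance $4r$ of the origin, of a branching site, or of a bad site that has been read. The read sites meet a connected set of $j\ge162(m+1)$ blocks. At least $j/81-m-1\ge j/162$ of these blocks contain a bad site. Thus $\mathcal E$ occurs, and (5) proves the first assertion.

Finally, if $|O|\le n$, monotonicity gives $\vartheta_s(O)\le0.47^{-n}\eta^2$. For large $N$ there is then no bad site, which proves the last assertion. ∎

### A.4 Upper bounds

**Proof of Theorem 1(i).** Let $\Lambda=\Lambda_N(0)$, with boundary condition 1. Let $\mathcal G$ be the event that $|B(s)|\le V$ for all $s\in\Lambda$. This event does not depend on $\alpha$. By (5) and Results 1 and 2, the function
$$g_N(\alpha)=E_*\big[\mathbf 1_{\mathcal G}\,\pi^Y_\Lambda(X_0=0)\big]$$
is within $Ce^{-cN}$ of $E_*f$.

Fix $y\in\mathcal G$ and replace $\alpha$ by $\alpha+z$, with $z$ complex. We claim that, for $|z|\le c/(Vr^2)$ and every admissible assignment, the conditional probability of $X_s=0$ is defined, and differs from its value at $z=0$ by at most $e_s$. Here $e_s=1/V$ for good $s$, and $e_s=1/r$ for bad $s$.

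We argue by continuity along the segment $[0,z]$. While the bounds hold, assigning the value 1 to one more site multiplies a partition function by a number of modulus at most 2. The partition functions therefore stay away from zero.

By the chain rule, the complex law of the outer boundary of $B(s)$ has total variation at most $\prod(1+2e_{s'})$, the product being over its unassigned sites. This product is bounded by an absolute constant: it has $O(r)$ factors if $s$ is good, and at most $4V$ factors, all from good sites, if $s$ is bad.

Given this boundary, the law in $B(s)$ is the real law tilted by $e^{z|S\cap B(s)|}$. The tilt changes probabilities by at most $C|z||B(s)|$. Together with (4), this bounds the error at $s$ by
$$C|B(s)|\,(|z|+\eta)\le e_s/2,$$
for $c$ small and $A,N$ large. The bounds are thus strictly improved, and the claim follows.

Lemma 1 now applies with $\varepsilon_N=c/(N\log^3N)$. For every $q>2$,
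$$\sum_N(N\log^3N)^ke^{-c'N}\le C_q^{k+1}(k!)^{q-1}.$$
With (2), this proves (i). ∎

**Proof of Theorem 3.** Fix $\alpha\in\mathcal I$. We have $f(\alpha+z,y)=f(\alpha,y-\sigma^2z)$, where all coordinates are translated. For small real $z$, the translated data still satisfy (b). Hence $g_N(z)=E_*f_N(\alpha,Y-\sigma^2z)$ is within $e^{-N}$ of $E_*f(\alpha+z,Y)$.

Condition on $X$ and on the random choices of the procedure. Each reading is then an integration against a Gaussian density with translated mean. For complex $z$, this density has $L^1$ norm $\exp\{\sigma^4(\operatorname{Im}z)^2/2\sigma_*^2\}$. So $g_N$ is entire, and $|g_N(z)|\le\exp\{CV(\operatorname{Im}z)^2\}$.

Lemma 1 applies with $\varepsilon_N=c/\sqrt{\log N}$. It remains to note that $\sum_N(\log N)^{k/2}e^{-c'N}\le(C\sqrt{\log k})^k$ for $k\ge2$. ∎

### A.5 Proof of Theorem 1(ii)

We shall carry regularity in $u$ from a set of true parameters of positive measure to a degenerate true parameter, where the contribution of one square can be isolated. The idea of propagating bounds on expansion coefficients comes from the separate analyticity theorems of Bernstein and Siciak [20]. Here we have only quasi-analytic control in $\theta_*$, so the argument has to be quantitative.

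#### A.5.1 First step

We let the true parameter become complex. With $a=e^{\alpha_*}$ and $b=e^{\beta_*}$, the weight (1) is $a^{|S|}b^{2|S|+|\partial S|/2}$. Let $|a|\le1/40$ and $|b|\le1.1$. Take a finite volume and any assignment, and omit the factors common to all configurations. We claim that the partition function does not vanish, and that the odds of a zero at each free site have modulus at most $1/8$.

We use induction on the number of free sites. The odds at $s$ equal $a$ times the mean of $b^\nu$ given $X_s=1$, where $\nu$ counts the neighbors of $s$ equal to 1. By induction, the complex law of these neighbors has total variation at most $(9/7)^4$. The claim follows, since $(1.1)^4(9/7)^4/40<1/8$.

By Vitali's theorem, the infinite-volume conditional probabilities of one spin, given finitely many others, are holomorphic in the interior of this domain. They are bounded by 2.

Now write $(a,b,p_*)=(\tau_1^2,\tau_2^2,\tau_3^2)$. Let $T$ be the closed box, centered at 0, that corresponds to (3).

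**Lemma 2.** *Suppose a procedure reads at most $V$ coordinates of $Y$, from a given finite set, and returns a number in $[-1,1]$. Its mean extends holomorphically in $\tau$ to a fixed neighborhood of $T$, where it is at most $\exp(CV|\operatorname{Im}\tau|^2)$ in modulus.*

*Proof.* At each reading, reveal both the spin and the noise. The conditional probability $\varphi(\tau)$ of each of the four outcomes is holomorphic and uniformly bounded near $T$. It is nonnegative at real points, so Taylor's formula gives $|\nabla\varphi|^2\le C\varphi$ there, on a smaller neighborhood. For real $\tau,\tau'$, we get
$$|\varphi(\tau+i\tau')|\le\big(\varphi(\tau)^2+C\varphi(\tau)|\tau'|^2\big)^{1/2}+C|\tau'|^2\le\varphi(\tau)+C|\tau'|^2 .$$
Each reading therefore has total variation at most $1+C|\tau'|^2$. ∎

Let $I$ be a small compact interval of values of $u$, centered at 0. Put
$$G_N(u,\tau)=\int_0^uE_*f_N(\alpha_0+v,Y)\,dv .$$
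For real $\tau$, this is within $Ce^{-N}$ of $\Phi(\alpha_0+u)-\Phi(\alpha_0)$, which we extend by continuity to the points of $T$ having a zero coordinate. Lemmas 1 and 2, with $\varepsilon_N=c/\sqrt{\log N}$, give
$$|G_N|\le C,\qquad|G_N-G_{N-1}|\le Ce^{-cN}\qquad\text{on }I\times T(\varepsilon_N).\tag{6}$$

#### A.5.2 Second step

We compute one Taylor coefficient at $\tau=0$. We identify $y$ with its set of zeros $O$, and put $n=L^2$.

Let $g$ be a function of finitely many coordinates, and take $p_*=0$. In finite volume, $E_*g-g(\emptyset)$ expands in products of true weights of nonempty sets $S_0,\dots,S_j$. One has $|\partial S|\ge4\sqrt{|S|}$, with equality only for squares. Total size $n$ and total perimeter $4L$ are therefore possible only for a single square of side $L$. By A.5.1, Taylor coefficients converge as the volume grows. So the coefficient of
$$a^nb^{2n+2L}=\tau_1^{2n}\tau_2^{4n+4L}\tag{7}$$
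in $E_*g$ is $\sum_\Delta[g(\Delta)-g(\emptyset)]$, the sum being over all squares of side $L$.

Apply this to $f_N$. Only $O((V+L)^2)$ squares contribute, and the last assertion of Proposition 1 applies to each. As $N\to\infty$, the coefficient converges uniformly on $I$ to
$$g_L(u)=\sum_s\big[\pi^\Delta(X_s=0)-\pi^\emptyset(X_s=0)\big],\tag{8}$$
where $\Delta$ is now a fixed square. By Result 1, the terms of (8) decrease exponentially with the distance from $s$ to $\Delta$.

Let $M$ be the number of hidden zeros in $\Delta$. Then $g_L=(\log R_L)'$, where
$$R_L(u)=\sum_{S\subset\Delta}e^{u|S|-J|\partial S|}\quad\text{(forgotten)},\qquad R_L(u)=\pi^\emptyset\big[w(0)^{2M}\big]\quad\text{(flipped)}.$$
In the second case, this follows by differentiating in finite volume and using the same exponential bound. Thus the coefficient of (7) in $G_N$ tends to $\log R_L(u)-\log R_L(0)$.

There is $u_1>0$, independent of $L$, such that
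$$|R_L(u+z)|\le e^{Cn|z|}R_L(u)\qquad(u\text{ real},\ |u|\le u_1,\ |z|\le u_1),\tag{9}$$
with $R_L$ holomorphic on a neighborhood of this range. This is clear for forgotten data. For flipped data, $\pi^\emptyset$ is the Ising field with $a=e^\alpha w(1)<1/40$ and $b=e^\beta$. By A.5.1, its conditional probabilities are holomorphic and uniformly Lipschitz in $u$. They are bounded below at real points, and a product of $n$ of them gives (9).

#### A.5.3 Third step

**Lemma 3.** *For large $L$, $R_L$ has a zero within distance $C/n$ of a real point $u_L=O(1/L)$.*

The competition between a boundary and a field of order $1/L$, which lies behind this lemma, was studied by Schonmann–Shlosman [14].

*Proof.* Write $\nu_u$ for $\pi^\Delta$ at parameter $u$. Let $\nu_u^0$ be the probability proportional to $e^{-uM}\nu_u$. Inside $\Delta$, it has the parameters of phase coexistence. We first show that, for small $\delta$ and large $L$, uniformly in $u\in I$,
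$$\nu_u^0\big(M\ge(d_0+\delta)n\big)\le e^{-c\sqrt\delta L}.\tag{10}$$

Impose the boundary condition 1 outside the concentric square $\Delta'$ of side $3L$. By Result 1, this changes the law on $\Delta$ by at most $Ce^{-cL}$. Next, give the sites of $\Delta'\setminus\Delta$ the parameters of coexistence too. This can only increase the set of zeros. Now $\Delta'\setminus\Delta$ contains at least $(8d_0-\delta/2)n$ zeros with probability tending to 1. By FKG, the probability of the event in (10) under this new law is at most twice the probability that $\Delta'$ has a proportion at least $d_0+\delta/18$ of zeros. Result 4 gives (10).

From (10), and from comparison with the boundary condition 1 on $\Delta$, we get $\nu_u^0[M]=(d_0+o(1))n$.

Changing the boundary condition of $\Delta$ to 0 multiplies probabilities by factors $e^{O(L)}$, and makes the mean of $M$ equal to $(1-d_0+o(1))n$. For $u>0$, convexity and Jensen's inequality therefore give
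$$u\,\nu_u[M]\ge\log\nu_u^0[e^{uM}]\ge u(1-d_0-o(1))n-CL .$$
So $\nu_u[M]\ge n/2$ at $u=A_1/L$, for a suitable constant $A_1$.

For small $\delta$, continuity provides $u_L\in[0,A_1/L]$ with $\nu_{u_L}[M]=(d_0+2\delta)n$. By (10), and Jensen's inequality for the normalizing constant,
$$\nu_{u_L}\big(|M-(d_0+2\delta)n|\le\delta n\big)\le\exp\{(4A_1\delta-c\sqrt\delta)L\}.$$
Fix $\delta$ so small that this tends to 0. The variance of $M$ under $\nu_{u_L}$ is then at least $cn^2$.

This remains true, with another constant, after tilting by $e^{vM}$ for $0\le v\le1/n$. The tilt by $e^{M/n}$ thus raises the mean of $M$ by at least $cn$. Increasing $u$ outside $\Delta$ raises it further. In (8), the sites outside $\Delta$ contribute $O(L)$, and $\pi^\emptyset(X_0=0)$ is Lipschitz in $u$. Consequently
$$g_L(u_L+1/n)-g_L(u_L)\ge cn .$$

Suppose that $R_L$ has no zero within distance $x$ of $u_L$, where $2/n\le x\le u_1$. By (9) and the Borel–Carathéodory inequality, $|g_L'|\le Cn/x$ within distance $x/2$ of $u_L$. Hence $cn\le C/x$, which proves the lemma. ∎

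Take $I=[-\iota,\iota]$ with $\iota<u_1/8$. For a function $g$ on $I$, let $c_k(g)$ be the $k$-th cosine coefficient of $g(\iota\cos t)$.

By (9) and Jensen's formula, $R_L$ has at most $Cn$ zeros $z_j$ in $|u|\le u_1/2$. Write $R_L=e^{h}\prod_j(u-z_j)$ there. The maximum principle and the Borel–Carathéodory inequality give $|h-h(0)|\le Cn$ on $|u|\le u_1/4$.

The $z_j$ are not real, and come in conjugate pairs. Writing $z_j=\iota(\zeta_j+\zeta_j^{-1})/2$ with $|\zeta_j|<1$, we obtain, for $k\ge1$,
$$c_k(\log R_L)=-\frac2k\sum_j\zeta_j^k+O(ne^{-ck}).$$
By Lemma 3, $\max_j|\zeta_j|\ge1-C/n$. Result 5, with $K=n^2$, then gives an integer $k\in[n^2,2n^2]$ such that
$$|c_k(\log R_L)|\ge\exp(-Cn\log n).\tag{11}$$

#### A.5.4 Conclusion

Suppose that $\Phi$ is Gevrey of order $q\in[1,2)$ near $\alpha_0$. Then, for some rational $\iota$, some rational $\chi\in(1/2,1/q)$ and some integer $A_2$,
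$$|c_k(\Phi(\alpha_0+\cdot))|\le A_2\exp(-k^\chi)\qquad(k\ge1).\tag{12}$$
It suffices to show that, for each such choice, the set $\mathcal T$ of $\tau\in T$ satisfying (12) is null. Assume that it is not.

Take $k$ as in (11), and $N=\lfloor k^\chi\rfloor$. The function $\tau\mapsto c_k(G_N(\cdot,\tau))$ is bounded by $C$ on $T(\varepsilon_N)$, and by $Ce^{-N}$ on $\mathcal T$. Apply Result 3 at a density point of $\mathcal T$. Then apply it along a chain of $O(1/\varepsilon_N)$ centers, at most $\varepsilon_N/4$ apart, ending at 0. On the polydisc of radius $\varepsilon_N/2$ around 0, this gives the bound
$$C\exp\big(-Ne^{-C\sqrt{\log N}}\big)=\exp(-N^{1-o(1)}).$$

The monomial (7) has degree at most $10n$. Cauchy's inequalities, (6) and the second step now give
$$|c_k(\log R_L)|\le(2/\varepsilon_N)^{10n}\exp(-N^{1-o(1)})+C\sum_{N'>N}\varepsilon_{N'}^{-10n}e^{-cN'}\le\exp(-n^{2\chi-o(1)}).$$
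Since $2\chi>1$, this contradicts (11) for large $L$. ∎

### A.6 Proof of Theorem 2

#### A.6.1 First step

For a finite set $U$, put $\mathcal Z_U(u)=\sum_{S\subset U}e^{u|S|-J|\partial S|}$. For forgotten data, $Z_D^y$ is the product of the $\mathcal Z_U$ over the components $U$ of $O\cap D$. If $U_0$ is the component of the origin in $O$, it follows that
$$\Phi(\alpha_0+u)=\sum_{U\ni0}\Pr(U_0=U)\,\frac{\log\mathcal Z_U(u)}{|U|}.$$
The part with $|U|\le N$ is computed by reading at most $5N$ sites. The rest is $O(e^{-cN})$, by Result 2. Lemmas 1 and 2 therefore apply with a constant radius $\varepsilon$. For $u$ in a compact interval $I$, $\Phi$ is bounded and holomorphic in $\tau\in T(\varepsilon)$.

Suppose that $\Phi$ is analytic on $I$ for a set of $\tau$ of positive measure. On a subset of positive measure, its Chebyshev coefficients on $I$ obey a common geometric bound. As in A.5.4, such a bound then holds on a polydisc around $\tau=0$. Hence all Taylor coefficients in $\tau$ extend holomorphically to the same ellipse around $I$.

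On the axis $\tau_1=\tau_2=0$, the data are independent. The coefficient of $\tau_3^{2j}$ is $j^{-1}\log\prod\mathcal Z_U$, the product being over connected $U\ni0$ of size $j$, plus a finite combination of the $\log\mathcal Z_U$ for smaller sets. By induction on $j$, no $\mathcal Z_U$ vanishes in the ellipse. The Borel–Carathéodory inequality then gives
$$(\log\mathcal Z_U)''\le C|U|\quad\text{on }I,\text{ for all finite }U.\tag{13}$$

It remains to contradict (13) near each $u\in(0,cJ]$, for $J$ large. Rational intervals $I$ then give the theorem. We shall construct data for which the conditional field has two phases at $u$, using Zahradník's form of Pirogov–Sinai theory [16].

#### A.6.2 Second step

For $\rho\in[0,1/10]$, put $a_j=\lfloor j\rho\rfloor-\lfloor(j-1)\rho\rfloor$. Give the site $(s_1,s_2)$ the label $j=s_1+2s_2$, and remove it if $a_j=1$. Distinct removed labels differ by at least 10. The remaining graph $\Gamma$ is planar, with faces of 4 or 8 edges.

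The weight of $S\subset\Gamma$ is $\exp\{H(S)-J|\partial_\Gamma S|\}$. Here $H(S)$ is the sum, over the sites of $S$, of
$$H_j=u-J(a_{j-2}+a_{j-1}+a_{j+1}+a_{j+2}).$$

The contours of $S$ are the components of $\partial_\Gamma S$ in the dual graph. A contour $\gamma$ is the boundary of a unique finite set $S_\gamma$. Let $\Xi^\pm(\gamma)$ be the sum of $\exp\{\pm H(S)-J|\partial_\Gamma S|\}$ over the finite $S$ whose contours lie in $S_\gamma$ and do not touch $\gamma$. Put
$$K^\pm(\gamma)=e^{\pm H(S_\gamma)-J|\gamma|}\;\Xi^\mp(\gamma)/\Xi^\pm(\gamma).$$
The usual recursion over exterior contours expresses $\Xi^\pm$, and the corresponding sums in a square, as partition functions of disjoint contours with weights $K^\pm$. A given contour is present and exterior with probability at most $K^\pm(\gamma)$.

Truncate these weights at $e^{-\lambda|\gamma|}$, with $\lambda$ a large absolute constant. By Kotecký–Preiss [17], the logarithm of each truncated partition function is a sum over clusters of contours. The clusters of total length $k$ touching a given site or face contribute at most $e^{-k}$ in absolute value. Assign each cluster to the lexicographically first endpoint of its edges. We obtain functions $\phi^\pm=\sum_k\phi_k^\pm$ of the label, such that
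$$\Big|\log\Xi^\pm_{\rm trunc}(\gamma)-\sum_{S_\gamma}\phi^\pm\Big|\le|\gamma|,\qquad|\phi_k^\pm|\le e^{-k}.\tag{14}$$
The value $\phi_k^\pm(j)$ depends only on the word $(a_{j+i})_{|i|\le Ck}$, and continuously on $u$.

Put $\psi=H+\phi^--\phi^+$ on the remaining labels. Extend $\psi$ and the $\phi_k^\pm$ by 0 on the removed ones. Frequencies of words are continuous in $\rho$. So the mean $\bar\psi(u,\rho)$ of $\psi$ is continuous, and
$$|\bar\psi(u,\rho)-(1-\rho)u+4\rho J|\le2 .\tag{15}$$

#### A.6.3 Third step

Assume that $\bar\psi(u,\rho)=0$. Then $\rho J=O(1+u)$, by (15). We show that the truncation has no effect when $J\ge C(1+u)$.

We first recall an argument of Hecke. The quantity $\phi_k^\pm(j)$ is a right-continuous step function of the fractional part $\{j\rho\}$. Its jumps $d_i$ are at the points $-i\rho$, with $|i|\le Ck$, and their sum is 0. It therefore equals its mean minus $\sum_id_i\{(j+i)\rho\}$. Sums of this last expression over intervals of $j$ telescope, and are $O(k^2e^{-k})$.

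Let $\varsigma_j=\frac12-\{j\rho\}$, so that $a_j-\rho=\varsigma_j-\varsigma_{j-1}$. We conclude that $-\psi_j=F_j-F_{j-1}$, where
$$F_j=J(\varsigma_{j-2}+\varsigma_{j-1}+\varsigma_{j+1}+\varsigma_{j+2})+O(1+u).$$

Define a flow as follows. Send $b_j$ along each vertical edge from label $j-1$ to label $j+1$. Send $F_j-b_j-b_{j+1}$ along each horizontal edge from $j$ to $j+1$. Whatever the $b_j$, the divergence is $-\psi$.

For a removed label $i$, choose $b_i=F_i$ and $b_{i\pm1}=0$. Since $F_i=F_{i-1}$, no flow passes through removed sites. Elsewhere, choose $b_j=\frac43J\varsigma_j$. Up to errors $O(1+u)$, the values are the following.

- At a removed label $i$, $b_i=0$.
- The horizontal flow from $i+1$ is $J/3$, and from $i-2$ it is $-J/3$.
- Every other horizontal edge of $\Gamma$ carries $\frac43J\varsigma_j$.

Since $|\varsigma_j|\le1/2$, summing the divergence gives
$$\Big|\sum_{S_\gamma}\psi\Big|\le\big(\tfrac23J+C(1+u)\big)|\gamma| .$$
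If no contour inside $\gamma$ is truncated, (14) gives $K^\pm(\gamma)\le\exp\{-(J/3-C(1+u))|\gamma|\}\le e^{-\lambda|\gamma|}$. By induction on the enclosed area, no contour is truncated.

Let $U=\Gamma\cap\Lambda_R(0)$. By Peierls' bound, $S$ has mean density at most $1/4$ in $U$, for both signs. With the sign $+$, the partition function is $\mathcal Z_U(u)$. With the sign $-$, replacing $S$ by $U\setminus S$ gives the same weights, up to a common constant and boundary factors $e^{O(R)}$. Applying Jensen's inequality in each of the two ensembles, we get, for every $\delta>0$,
$$\log\mathcal Z_U(u+\delta)+\log\mathcal Z_U(u-\delta)-2\log\mathcal Z_U(u)\ge\tfrac12\delta|U|-O(R).\tag{16}$$

#### A.6.4 Conclusion

Let $0<u\le cJ$, with $c$ small and $J$ large. By (15), $\bar\psi(u,1/10)<0$.

We also have $\bar\psi(u,0)>0$. Otherwise, (15) and continuity would give $u'\in[u,2]$ with $\bar\psi(u',0)=0$. For $\rho=0$ no site is removed, so (16) would make the Ising pressure non-differentiable at $\alpha+2\beta=u'>0$. This is impossible.

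Hence $\bar\psi(u,\rho)=0$ for some $\rho$. Letting $R\to\infty$ and then $\delta\to0$ in (16) contradicts (13). ∎

## References

**Estimation for hidden models.**

[1] Younes, L. (1991). Maximum likelihood estimation for Gibbsian fields. In *Spatial Statistics and Imaging*, IMS Lecture Notes **20**, 403–426.

[2] Comets, F., & Gidas, B. (1992). Parameter estimation for Gibbs distributions from partially observed data. *Ann. Appl. Probab.* **2**, 142–170.

[3] Han, G., & Marcus, B. (2006). Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inform. Theory* **52**, 5251–5266.

[4] Tadić, V. B. (2010). Analyticity, convergence and convergence rate of recursive maximum likelihood estimation in hidden Markov models. *IEEE Trans. Inform. Theory* **56**, 6406–6432.

**Conditional and disordered fields.**

[5] van Enter, A., Fernández, R., & Sokal, A. (1993). Regularity properties and pathologies of position-space renormalization-group transformations. *J. Stat. Phys.* **72**, 879–1167.

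[6] Griffiths, R. B. (1969). Nonanalytic behavior above the critical point in a random Ising ferromagnet. *Phys. Rev. Lett.* **23**, 17–19.

[7] Sütő, A. (1982). Weak singularity and absence of metastability in random Ising ferromagnets. *J. Phys. A* **15**, L749–L752.

[8] von Dreifus, H., Klein, A., & Perez, J. F. (1995). Taming Griffiths' singularities: infinite differentiability of quenched correlation functions. *Comm. Math. Phys.* **170**, 21–39.

[9] Giacomin, G., & Greenblatt, R. L. (2021). The zeros of the partition function of the pinning model. arXiv:2107.11804.

**Random fields and simulation.**

[10] Ott, S. (2020). Weak mixing and analyticity of the pressure in the Ising model. *Comm. Math. Phys.* **377**, 675–696.

[11] van den Berg, J., & Maes, C. (1994). Disagreement percolation in the study of Markov fields. *Ann. Probab.* **22**, 749–763.

[12] Grimmett, G. (1999). *Percolation*, 2nd ed. Springer.

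[13] Ioffe, D. (1995). Exact large deviation bounds up to $T_c$ for the Ising model in two dimensions. *Probab. Theory Related Fields* **102**, 313–330.

[14] Schonmann, R., & Shlosman, S. (1996). Constrained variational problem with applications to the Ising model. *J. Stat. Phys.* **83**, 867–905.

[15] Anand, K., & Jerrum, M. (2022). Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.* **51**, 1280–1295.

[16] Zahradník, M. (1984). An alternate version of Pirogov–Sinai theory. *Comm. Math. Phys.* **93**, 559–581.

[17] Kotecký, R., & Preiss, D. (1986). Cluster expansion for abstract polymer models. *Comm. Math. Phys.* **103**, 491–498.

**Complex analysis.**

[18] Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

[19] Montgomery, H. L. (1994). *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis.* American Mathematical Society.

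[20] Siciak, J. (1969). Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbf C^n$. *Ann. Polon. Math.* **22**, 145–171.
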